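# Removing Market Power from Nodal Pricing without a Subsidy: a Minimax Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time nodal pricing turns a distribution network into a Markov potential game whose potential differs from social welfare by one market-power term. It also collects twice the network cost. We ask how much of the distortion can be removed by an operator that sees only meter readings, must recover its cost, and cannot bill an idle meter. For every network and every set of connection ratings, we determine the smallest achievable worst-case welfare loss over convex prosumer populations, up to a universal constant. It is the square of the largest gap between two norms of the load profile. Two explicit tariffs are near-optimal. One preserves the potential game and the other does not need the ratings, and no near-optimal tariff does both. When performance is measured by the price of anarchy instead, nodal pricing is within a factor of three of the best convex tariff on every network.

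## I. INTRODUCTION

### A. Market Power and Cost Recovery in Distribution Networks

Brock, Li, Lavaei, and Sojoudi [1] showed that a distribution system operator (DSO) can coordinate distributed energy resources using only meters. Each prosumer pays the real-time marginal cost of its net load and controls its devices from local information. The resulting market is a Markov potential game (MPG). Its potential is social welfare minus one extra term, the sum of the network costs that the prosumers would cause if each were alone on the feeder.

These prices collect twice the network cost. The DSO therefore holds a surplus, and it can compute the distorting term from its meters. Refunding that term would make welfare itself the potential. The surplus pays for the refund when everyone consumes, but not when one prosumer's export cancels a neighbor's import. This raises the question of how much market power can be refunded without a subsidy, and whether the potential game survives the refund.

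Earlier work on strategic resources evaluates particular rules, including local voltage control [2], storage arbitrage [3], and platform pricing [4]. The closest theory concerns cost sharing with nonnegative demands. There, marginal cost pricing retains 2/3 of the optimal welfare when marginal costs are affine [5], and guarantees are known for serial, average, and incremental rules [6], [7]. Efficient demands can also be induced without charging idle users, at the expense of some budget imbalance [8]–[10]. These results do not cover loads that cancel. To our knowledge, no lower bound over all meter-based tariffs was known for such loads.

We prove such a bound for each network and each vector of ratings, and we match it up to a universal constant with a tariff that preserves the MPG. Next, we give a rebate that is near-optimal for all ratings simultaneously, and show that any tariff with this property must give up the potential. Finally, we compare nodal pricing with the best convex tariff.

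### B. Notation

A load profile is $z=(z_1,\dots,z_n)$ with $z_i=(p_i,q_i)\in\mathbb R^2$. The profile $z^{-i}$ is $z$ with block $i$ set to zero. The Euclidean norm is $|\cdot|$, and $\|z\|_A^2=z^TAz$. We write $x_+=\max\{x,0\}$ and $\mathbf 1$ for the vector of ones. For a discount factor $\gamma<1$,
$$\mathbb E^\gamma[f(z)]=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tf(z^t).$$

### C. Stochastic Game Preliminaries

Agent $i$ selects a policy $\pi_i\in\Pi_i$ and receives a value $V_i^\pi$. A joint policy is an *equilibrium* if no agent can raise its value by changing only its own policy. The game is an *MPG* if every unilateral change alters the deviator's value by the same amount as it alters the discounted sum of one common stage function. As in [1], both equilibria and social optima are taken relative to the given policy sets.

## II. MODEL

### A. Grid Model

Under the linear DistFlow model of [1], the real and reactive line flows are $Hp$ and $Hq$, and the voltage deviations are $Rp+Xq$. Given line resistances $r_e>0$, a wholesale price $\lambda>0$, and a voltage weight $w\in[0,1)$, the DSO's cost is $(1-w)\lambda\sum_ip_i+\|z\|_L^2$, where
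$$\|z\|_L^2=(1-w)\lambda\sum_e r_e\big((Hp)_e^2+(Hq)_e^2\big)+w\,|Rp+Xq|^2 .$$
The linear energy cost is passed through to the prosumers and absorbed into their utilities. We call $\|z\|_L^2$ the *network cost*. Our theorems use only that $L$ is positive definite. We hold $\lambda$ fixed and comment on random prices after Theorem 3.

Let $D$ be the block-diagonal part of $L$, with $2\times2$ blocks $D_i=L_{ii}$. Then $\|z_i\|_D^2=z_i^TD_iz_i$ is prosumer $i$'s stand-alone cost, and $\|z\|_D^2$ is the market-power term of [1, Corollary 1]. Let $\chi$ be the largest condition number of the blocks $D_i$. When $w=0$, we have $\chi=1$.

### B. Prosumer Model

Connection $i$ has an apparent power *rating* $b_i\ge0$, so loads lie in
$$B=\{z:|z_i|\le b_i\text{ for all }i\}.$$
Device dynamics and policies in [1] are local, and we retain one consequence of this. On the probability space of the exogenous noise, $\pi_i$ alone determines the load process $z_i^t$ and the normalized expected discounted utility $J_i(\pi_i)\in\mathbb R$. A *population* is any collection of such policy sets. It may include storage, inelastic demand, and correlated noise.

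**Definition 1 (Convex Population).** A population is convex if the following holds for all $\epsilon\in(0,1)$ and all policies $\pi_i,\pi_i'\in\Pi_i$, with loads $z_i^t,y_i^t$. Some policy in $\Pi_i$ has load $(1-\epsilon)z_i^t+\epsilon y_i^t$ and utility at least $(1-\epsilon)J_i(\pi_i)+\epsilon J_i(\pi_i')$.

This holds for linear device dynamics, convex constraints, and concave utilities, provided that each prosumer may use the history of its own observations. It need not hold for a restricted parametric policy class. A *static* population is one whose policies are constant loads.

### C. Tariffs

A *tariff* is a family of continuous bills $\tau_i:\mathbb R^{2n}\to\mathbb R$, charged in each period. Values and welfare are
$$V_i^\pi=J_i(\pi_i)-\mathbb E^\gamma[\tau_i(z)],\qquad W^\pi=\sum_iJ_i(\pi_i)-\mathbb E^\gamma\|z\|_L^2,$$
and $W^*=\sup_\pi W^\pi$.

**Definition 2 (Admissible Tariff).** A tariff is admissible on $B$ if, for all $z\in B$ and all $i$,
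$$\tau_i(z^{-i})\le0,\qquad \sum_j\tau_j(z)\ge\|z\|_L^2 .$$
It is *rating-blind* if it is admissible on all of $\mathbb R^{2n}$, and *convex* if each $\tau_i$ is convex in $z_i$.

The first condition excludes unavoidable fixed fees, with which any deficit could be covered.

We write each bill as an incremental cost plus a *surcharge*:
$$\tau_i=I_i+\sigma_i,\qquad I_i(z)=\|z\|_L^2-\|z^{-i}\|_L^2 .$$
Since $\sum_iI_i=2\|z\|_L^2-\|z\|_D^2$, admissibility is equivalent to
$$\sigma_i(z^{-i})\le0,\qquad\sum_j\sigma_j(z)\ge\Delta(z):=\|z\|_D^2-\|z\|_L^2. \tag{1}$$
The *deficit* $\Delta$ is affine in each block $z_i$.

A tariff is *potential* if some function $\Psi$ satisfies
$$\sigma_i(z)-\sigma_i(z^{-i})=\Psi(z)-\Psi(z^{-i})\quad\text{for all }i\text{ and }z.$$
Every population then plays an MPG with potential value $W^\pi-\mathbb E^\gamma[\Psi]$. Static populations show that the condition is also necessary for this conclusion.

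Nodal pricing is the tariff $\tau_i^{\rm N}=2z_i^T(Lz)_i$, with surcharge $\|z_i\|_D^2$. It is convex, rating-blind, and potential, with $\Psi=\|z\|_D^2$.

### D. Performance Measures

The *loss* $\mathcal E(\tau,b)$ is the supremum of $W^*-W^\pi$ over all convex populations with ratings $b$ and all their equilibria $\pi$. This is our main measure, because welfare has no natural zero when some demand is inelastic.

For a rating-blind tariff we also define the *efficiency* $\rho(\tau)$, the reciprocal of the price of anarchy. It is the infimum of $W^\pi/W^*$ over equilibria of convex populations, with any ratings, in which $W^*>0$ and every prosumer can idle with zero load and zero utility.

## III. OPTIMAL TARIFFS

The answer is governed by the *cancellation gap*
$$\Gamma=\Gamma(b)=\max_{z\in B}\big(\|z\|_D-\|z\|_L\big). \tag{2}$$
It is positive whenever two prosumers with positive ratings are coupled, meaning that $L_{ij}\neq0$.

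### A. A Lower Bound for All Tariffs

Prosumers whose loads cancel are in effect trading with each other, which suggests an obstruction of the kind found by Myerson and Satterthwaite [11]. We use their envelope argument in part 1 below. Part 2 applies the same integration by parts to metered quantities, together with the linear test utilities common in [5]–[7].

**Theorem 1.** *Fix a network and ratings $b$.*

1. *There is a single convex population such that every tariff admissible on $B$ has an equilibrium, and every such equilibrium satisfies $W^*-W^\pi\ge\Gamma^2/86$.*
2. *Every convex tariff admissible on $B$ satisfies $\mathcal E(\tau,b)\ge\Gamma^2/6$.*

*Proof:* See appendix.

Part 1 holds even if the DSO knows the population and selects the equilibrium. Its proof uses cost recovery only in expectation. The benchmark $W^*$ is restricted to the same local policies, so none of the loss comes from giving the planner more information.

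### B. Two Near-Optimal Tariffs

The deficit is at most $2\Gamma\|z\|_D$, whereas the nodal surcharges total $\|z\|_D^2$. This suggests replacing the quadratic market-power term by a Huber function [12]:
$$\Psi^{\rm H}(z)=\begin{cases}\|z\|_D^2,&\|z\|_D\le2\Gamma,\\ 4\Gamma\|z\|_D-4\Gamma^2,&\text{otherwise.}\end{cases}$$
The *Huber tariff* $\tau^{\rm H}$ has surcharges $\sigma_i=\Psi^{\rm H}(z)-\Psi^{\rm H}(z^{-i})$. Charging increments of a potential is a device due to Hart and Mas-Colell [13].

**Theorem 2.** *The Huber tariff is convex, potential, and admissible on $B$. It never bills a prosumer more than nodal pricing does, and $\mathcal E(\tau^{\rm H},b)\le12\Gamma^2$. Consequently, over all tariffs admissible on $B$,*
$$\frac{\Gamma(b)^2}{86}\le\inf_\tau\mathcal E(\tau,b)\le12\,\Gamma(b)^2 .$$

*Proof:* See appendix.

The gradient method of [1] applies after changing one term of the potential. In a nonconvex population, a maximizer of the potential is still an equilibrium, and it loses at most $\max_B\Psi^{\rm H}$.

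The Huber tariff requires the ratings and the value of the nonconvex program (2). The *rebate tariff* requires neither:
$$\tau_i^{\rm R}(z)=\tau_i^{\rm N}(z)-\|z_i\|_D^2\,\min\Big\{1,\frac{\|z\|_L^2}{\|z\|_D^2}\Big\},\qquad\tau_i^{\rm R}(0)=0 .$$
The DSO charges nodal prices and then refunds as much of the market-power term as the current surplus allows. Equivalently, it charges incremental costs and prorates any deficit, in the manner of classical separable-cost methods [14].

**Theorem 3.** *The rebate tariff is convex and rating-blind, and for every $b$,*
$$\mathcal E(\tau^{\rm R},b)\le60\,\chi\,\Gamma(b)^2 .$$
*Moreover, in any population, convex or not, a socially optimal policy with $\Delta(z^t)\le0$ almost surely for all $t$ is an equilibrium.*

*Proof:* See appendix.

Both loss bounds are proved period by period. For an exogenous random price in a compact subset of $(0,\infty)$, they hold with the right-hand sides replaced by their discounted means.

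### C. The Cost of a Potential

In discrete cost sharing, a potential is essentially forced by the requirement that pure equilibria always exist [15]. Here it is a design choice, and it can be expensive.

**Theorem 4.** *Suppose that $L_{12}\ne0$, and let $b^\epsilon=(1,\epsilon,\dots,\epsilon)$. Then $\Gamma(b^\epsilon)^2=O(\epsilon^2)$, but every rating-blind potential tariff satisfies*
$$\liminf_{\epsilon\downarrow0}\ \mathcal E(\tau,b^\epsilon)/\epsilon>0 .$$

*Proof:* See appendix.

Call a design *near-optimal* if its loss is within a factor, independent of $b$, of the smallest possible loss. On every network with a coupled pair, any two of the following properties can be achieved, but not all three.

| Tariff | Potential | Rating-blind | Near-optimal |
|---|---|---|---|
| Nodal | yes | yes | no |
| Huber | yes | no | yes |
| Rebate | no | yes | yes |

The reason is that a potential either distorts a large prosumer operating alone or makes a small neighbor pay at least half of their joint deficit. That half is a substantial charge per unit of the small load. The rebate places almost all of the deficit on the large prosumer, whose incentives barely change.

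### D. Nodal Pricing

Let $S=\max_B\|z\|_D^2$ and $\mu=\min_{z\ne0}\|z\|_L^2/\|z\|_D^2\in(0,1]$.

**Theorem 5.** *Nodal pricing satisfies*
$$S/4\le\mathcal E(\tau^{\rm N},b)\le S/2,\qquad\rho(\tau^{\rm N})=1-(1+\mu)^{-2}.$$
*Every convex rating-blind tariff satisfies*
$$\rho(\tau)\le\frac{6\mu}{1+3\mu}\le3\,\rho(\tau^{\rm N}).$$

*Proof:* See appendix.

The formulas for $\tau^{\rm N}$ follow from standard variational arguments; see [16] for related spectral bounds in a pricing game. The main content is the last line. Whenever nodal pricing has a poor price of anarchy, so does every convex rating-blind alternative.

## IV. EXAMPLES

We take $w=0$ and let $T_e$ be the set of prosumers downstream of line $e$.

### A. Heavily Shared Lines

Define the effective number of prosumers per line by
$$\nu=\frac{\sum_er_e\sum_{i\in T_e}b_i^2}{\sum_er_e\max_{i\in T_e}b_i^2}.$$
Choose real loads $\pm b_i$ from the leaves upward, flipping whole subtrees so that any two flows being merged have opposite signs. The flow on $e$ then has magnitude at most $\max_{i\in T_e}b_i$. The resulting profile $m$ has $\|m\|_D^2=S$ and $\|m\|_L^2\le S/\nu$.

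By inequality (7) of the appendix with $\epsilon=1$, every convex admissible tariff loses at least $S/6-S/(2\nu)$. For $\nu>3$, the loss of nodal pricing is therefore within a factor $3\nu/(\nu-3)$ of that of the best convex tariff. A uniform path with $n$ equally rated prosumers has $\nu=(n+1)/2$, so the factor tends to three.

On the same path, opposite loads at the last two buses give $\mu\le1/(2n-1)$. No convex rating-blind tariff guarantees more than $3/(n+1)$ of the optimal welfare. The constant guarantee of [5] for pure consumers thus cannot be restored within this class once exports are allowed.

### B. Lightly Shared Lines

Attach $n\ge2$ prosumers with unit ratings to separate laterals of unit resistance, behind a common trunk of resistance $\delta$. The junction carries no load. The maximum in (2) is attained by unit loads that sum to zero, so
$$\Gamma^2=\lambda n\big(\sqrt{1+\delta}-1\big)^2\le\lambda n\delta^2/4 .$$
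The worst-case loss is at least $\lambda n/4$ under nodal pricing and at most $3\lambda n\delta^2$ under the Huber tariff. For a short trunk, almost all of it can be removed.

## V. CONCLUSION

The squared cancellation gap determines, up to a universal constant, the worst-case welfare loss of the best cost-recovering tariff based on meter readings. Attaining this order requires either knowing the ratings or giving up the potential game. On heavily shared feeders, nodal pricing is already within a factor of about three of the best convex tariff. We do not claim that the constants are sharp. It remains open whether the factor $\chi$ in Theorem 3 can be removed, and whether the upper bounds extend to unequal import and export limits.

## APPENDIX

### A. Additional Notation

Given a profile $m\ne0$ and $s\in\mathbb R^n$, let $z(s)=(s_1m_1,\dots,s_nm_n)$ and
$$M_{ij}=m_i^TL_{ij}m_j,\qquad a_i=M_{ii},\qquad a=\sum_ia_i=\|m\|_D^2,\qquad \ell=\frac{\|m\|_L}{\|m\|_D}.$$
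Then $\|z(s)\|_L^2=s^TMs$. If $m$ attains $\Gamma>0$, then $\ell<1$ and $\Gamma^2=a(1-\ell)^2$.

Let $d$ be uniform on $[0,1]^n$. Its coordinates are independent with mean $1/2$ and variance $1/12$, so
$$\begin{aligned}\mathbb E[d^TMd]=\mathbb E[(\mathbf 1-d)^TM(\mathbf 1-d)]&=K:=a\big(\tfrac{\ell^2}4+\tfrac1{12}\big),\\ \mathbb E[d^TM(\mathbf 1-d)]&=a\big(\tfrac{\ell^2}4-\tfrac1{12}\big).\end{aligned}\tag{3}$$
We write $\sigma_i'(z;h_i)$ for the one-sided derivative of $\sigma_i$ in direction $h_i$ within block $i$.

### B. Omitted Proofs

The first lemma underlies the performance guarantees, and the second underlies the impossibility results for convex tariffs.

**Lemma 1.** *Let the tariff and the population be convex. Let $\pi$ be an equilibrium with load $z$, let $\pi'$ be any joint policy with load $y$, and put $h=y-z$. Then*
$$W^{\pi'}-W^\pi\le\mathbb E^\gamma\Big[\sum_i\sigma_i'(z;h_i)-\|h\|_L^2\Big]. \tag{4}$$
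*If $\sum_i\sigma_i'(z;h_i)\le\kappa\|h\|_D$ for some $\kappa\ge0$, all $z\in B$, and all $h$, then*
$$\mathcal E(\tau,b)\le2\kappa\Gamma+\kappa^2/4. \tag{5}$$

*Proof:* The deviation supplied by Definition 1 is unprofitable, so
$$J_i(\pi_i')-J_i(\pi_i)\le\mathbb E^\gamma\Big[\frac{\tau_i(z_i+\epsilon h_i,z_{-i})-\tau_i(z)}{\epsilon}\Big].$$
By convexity, the quotient decreases to $2(Lz)_i^Th_i+\sigma_i'(z;h_i)$ as $\epsilon\downarrow0$. It is bounded at $\epsilon=1$, so monotone convergence applies. Summing over $i$ and subtracting the expectation of $\|y\|_L^2-\|z\|_L^2=2z^TLh+\|h\|_L^2$ gives (4).

Since $h/2\in B$, we have $\|h\|_D\le\|h\|_L+2\Gamma$. The integrand in (4) is therefore at most $2\kappa\Gamma+\kappa\|h\|_L-\|h\|_L^2$, which gives (5). ∎

**Lemma 2.** *Let $m\in B\setminus\{0\}$, and let $\tau$ be convex and admissible on $B$. Let $g_i(s)$ be the right derivative of $\tau_i(z(s))$ in $s_i$. Then*
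$$\mathbb E[g(d)^T(\mathbf 1-d)]\ge K. \tag{6}$$
*For fixed $d\in[0,1]^n$ and $k\ge1$, consider the static population in which prosumer $i$ chooses $s_i\in[0,k]$, with load $s_im_i$ and utility $g_i(d)s_i$. Its welfare is $W_d(s)=g(d)^Ts-s^TMs$, and $s=d$ is an equilibrium.*

*Proof:* By continuity and convexity, $g_i$ is measurable and bounded on the cube. An idle meter is not charged, so
$$\tau_i(z(d))\le\int_0^{d_i}g_i(x,d_{-i})\,dx .$$
By Fubini's theorem, the right side has mean $\mathbb E[(1-d_i)g_i(d)]$. Summing over $i$ and using cost recovery and (3) proves (6). The equilibrium claim holds because $g_i(d)$ is a subgradient of prosumer $i$'s bill at $s_i=d_i$. ∎

#### 1) Proof of Theorem 1

If $\Gamma=0$, a population with identically zero loads suffices. Otherwise, let $m$ attain $\Gamma$.

*Part 1.* Prosumer $i$ has a private state $d_i$, drawn at time zero and constant thereafter, with $d$ uniform on the cube. In each period it chooses $s_i\in[0,1]$, draws the load $s_im_i$, and receives
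$$u_i(d_i,s_i)=\Big(4a_id_i+\sum_{j\ne i}M_{ij}\Big)s_i-a_is_i^2 .$$
Its policies are all stationary measurable functions of $d_i$ and independent uniform policy noise. This population is convex, and its normalized values are the payoffs of a one-shot Bayesian game.

A Bayesian game with independent types, compact metric action spaces, and bounded uniformly continuous payoffs has an equilibrium in randomized strategies [17, Theorem 1]. Hence an equilibrium exists under every tariff.

We first identify the social optimum. For any joint policy $s$, let $e=d-s$. The derivative of stage welfare in $s_i$, evaluated at $s=d$, is $\sum_{j\ne i}M_{ij}(1-2d_j)$. This has mean zero and is independent of $e_i$. Expanding the quadratic around $d$ therefore shows that the policy $s=d$ is optimal, with
$$G:=W^*-W^s=\mathbb E\Big[e^TMe+\sum_ia_ie_i^2\Big]\ge\sum_ia_i\mathbb E[e_i^2].$$
Taking $s=0$, which has zero welfare, gives $W^*=K+a/3$.

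Now let $s$ be an equilibrium. Let $\bar\tau_i(x)$ be prosumer $i$'s expected bill when it chooses $x$. By independence, this does not depend on $d_i$. Define
$$v_i(d_i)=\max_{x\in[0,1]}\{u_i(d_i,x)-\bar\tau_i(x)\}.$$
This function is convex and Lipschitz, and $v_i(0)\ge-\bar\tau_i(0)\ge0$.

The equilibrium action attains the maximum almost surely, since choosing the largest maximizer is a feasible measurable policy. Thus $4a_is_i$ is a subgradient of $v_i$ at $d_i$, and it equals $v_i'(d_i)$ almost surely. It follows that
$$V_i=v_i(0)+\mathbb E[(1-d_i)v_i'(d_i)]\ge4a_i\mathbb E[(1-d_i)s_i].$$
Cost recovery gives $W^s\ge\sum_iV_i$. Substituting $s=d-e$ and applying the Cauchy–Schwarz inequality,
$$K+\frac a3\ge W^s\ge\frac{2a}3-4\sum_ia_i\mathbb E[(1-d_i)e_i]\ge\frac{2a}3-4\sqrt{\frac{aG}3}.$$
Hence $4\sqrt{aG/3}\ge a(1-\ell^2)/4$, and
$$G\ge\tfrac3{256}\,a(1-\ell^2)^2\ge\Gamma^2/86 .$$

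*Part 2.* In the population of Lemma 2 with $k=1$, compare the equilibrium $d$ with $d+\epsilon(\mathbf 1-d)$, where $\epsilon\in[0,1]$. The welfare gain is
$$\epsilon\,(g(d)-2Md)^T(\mathbf 1-d)-\epsilon^2(\mathbf 1-d)^TM(\mathbf 1-d).$$
For each $d$ this is at most $\mathcal E(\tau,b)$. Averaging with (3) and (6) gives, for any nonzero $m\in B$,
$$\mathcal E(\tau,b)\ge\epsilon\,a\,\frac{1-\ell^2}4-\epsilon^2a\Big(\frac{\ell^2}4+\frac1{12}\Big). \tag{7}$$
For the maximizing $m$ and $\epsilon=1-\ell$, the right side is $\Gamma^2\big(\tfrac16+\tfrac{\ell(1-\ell)}4\big)\ge\Gamma^2/6$. ∎

#### 2) Proof of Theorem 2

If $\Delta(z)>0$, then $\|z\|_L<\|z\|_D$. Factoring the difference of squares therefore gives
$$\Delta(z)\le\min\{\|z\|_D^2,\ 2\Gamma\|z\|_D\}\qquad(z\in B). \tag{8}$$
Write $\Psi^{\rm H}=f(\|z\|_D^2)$. The function $f$ is concave, with $f'(x)=\min\{1,2\Gamma/\sqrt x\}$ for $x>0$. For $z\neq0$, it follows that
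$$f'(\|z\|_D^2)\,\|z_i\|_D^2\le\sigma_i(z)\le\|z_i\|_D^2 .$$
The right inequality is the comparison with nodal pricing. Summing the left inequality and using (8) proves cost recovery in (1). Also $\sigma_i(z^{-i})=0$, and the tariff is potential by construction.

The function $\Psi^{\rm H}$ is a convex, nondecreasing, $4\Gamma$-Lipschitz function of $\|z\|_D$, and it is differentiable in $z$. Hence the tariff is convex, and
$$\sum_i\sigma_i'(z;h_i)=\nabla\Psi^{\rm H}(z)^Th\le4\Gamma\|h\|_D .$$
Inequality (5) with $\kappa=4\Gamma$ gives the bound $12\Gamma^2$. The lower bound on the infimum is Theorem 1. ∎

#### 3) Proof of Theorem 3

For $z\ne0$, the surcharge is $\sigma_i=\omega_i\Delta_+$, where $\omega_i=\|z_i\|_D^2/\|z\|_D^2$. It extends continuously to the origin and satisfies (1) everywhere.

*Convexity.* Fix $z_{-i}$ and let $c=\|z^{-i}\|_D^2$. If $c=0$, then $\tau_i^{\rm R}=I_i$, which is convex. Otherwise, put $\vartheta=\Delta/\|z\|_D^2\le1$. Then
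$$\tau_i^{\rm R}=\max\{I_i,F\},\qquad F=I_i+\Delta-c\,\vartheta .$$
Parameterize any line in block $i$ by $x\in\mathbb R$ so that $\|z\|_D^2=c'(1+x^2)$, where $c'\ge c$. Along this line, $I_i''=2c'$, the deficit is affine, and $\vartheta(x)=(\alpha+\beta x)/(1+x^2)$ for some constants $\alpha,\beta$. Differentiation gives
$$(1+x^2)^2\vartheta''=-4\beta x+(6x^2-2)\vartheta .$$
Since $\vartheta(-x)\le1$,
$$-4\beta x=2(1+x^2)\big(\vartheta(-x)-\vartheta(x)\big)\le2(1+x^2)\big(1-\vartheta(x)\big).$$
Wherever $\Delta\ge0$, we have $0\le\vartheta\le1$, and so
$$(1+x^2)^2\vartheta''\le2(1+x^2)+4(x^2-1)\vartheta\le2(1+x^2)^2 .$$
The last step uses $4(x^2-1)_+\le2x^2(1+x^2)$. Thus $F''\ge2c'-2c\ge0$ on $\{\Delta\ge0\}$, where the bill equals $F$. Elsewhere the bill equals the convex function $I_i$.

The two pieces meet in at most one point. The slope cannot jump downward there, because the bill is a maximum of two smooth functions. The bill is therefore convex.

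*Loss.* Fix $z\in B$. If $z=0$ or $\Delta(z)<0$, then every $\sigma_i'(z;h_i)$ vanishes. Otherwise, let $\xi_i=\nabla_{z_i}\Delta(z)$. The product rule gives
$$\sigma_i'(z;h_i)\le2\vartheta(1-\omega_i)\,z_i^TD_ih_i+\omega_i|\xi_i^Th_i|. \tag{9}$$
By the Cauchy–Schwarz inequality and (8), the first terms sum to at most
$$2\vartheta\|z\|_D\|h\|_D\le4\Gamma\|h\|_D .$$

For the second terms, let $v$ attain
$$A_i=\max\{\xi_i^Tv:\ |v|\le b_i,\ \|v\|_D\le\|z_i\|_D\}.$$
Since $0\le\Delta(z)=\Delta(z^{-i})+\xi_i^Tz_i$, we have $\Delta(z^{-i})\ge-A_i$. Form $\hat z$ by replacing block $i$ with $v$ and halving every other block. Then $\hat z\in B$, $\|\hat z\|_D\le\|z\|_D$, and
$$\Delta(\hat z)=\tfrac14\Delta(z^{-i})+\tfrac12A_i\ge\tfrac14A_i .$$
Applying (8) to $\hat z$ yields $A_i\le8\Gamma\|z\|_D$.

Any vector in block $i$ with $D$-norm at most $\|z_i\|_D/\sqrt\chi$ has Euclidean norm at most $|z_i|\le b_i$. It is therefore feasible in the definition of $A_i$. Rescaling $\pm h_i$ to this $D$-norm gives
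$$\|z_i\|_D\,|\xi_i^Th_i|\le\sqrt\chi\,A_i\|h_i\|_D .$$
Hence
$$\sum_i\omega_i|\xi_i^Th_i|\le\frac{8\sqrt\chi\,\Gamma}{\|z\|_D}\sum_i\|z_i\|_D\|h_i\|_D\le8\sqrt\chi\,\Gamma\|h\|_D .$$
By (9), inequality (5) applies with $\kappa=12\sqrt\chi\,\Gamma$. The loss is at most $(24\sqrt\chi+36\chi)\Gamma^2\le60\chi\Gamma^2$.

*Optimal policies without a deficit.* Under such a policy all surcharges vanish, and after any deviation they are nonnegative. A deviator's gain is thus at most the change in $J_i-\mathbb E^\gamma[I_i]$. This equals the change in welfare, which is nonpositive. ∎

#### 4) Proof of Theorem 4

The two norms agree on profiles supported on block 1. By the triangle inequality,
$$\|z\|_D-\|z\|_L\le\|z^{-1}\|_D+\|z^{-1}\|_L,$$
so $\Gamma(b^\epsilon)=O(\epsilon)$.

Choose Euclidean unit vectors $m_1,m_2$ with $m_1^TL_{12}m_2=-c<0$, and let $a_i=\|m_i\|_D^2$. Normalize $\Psi(0)=0$ and define
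$$\psi(s_1,s_2)=\Psi(s_1m_1,s_2m_2,0,\dots,0).$$
This function is continuous, being a sum of surcharge increments. By (1), $\sigma_i(z)\le\Psi(z)-\Psi(z^{-i})$. Summing over $i$ and using cost recovery gives
$$2\psi(s_1,s_2)-\psi(s_1,0)-\psi(0,s_2)\ge2c\,s_1s_2. \tag{10}$$
Setting either argument to zero shows that $\psi$ is nonnegative on both axes. In the following static populations, prosumers not mentioned have zero load.

*Case 1: $\psi(1,0)=0$.* Inequality (10) gives $\psi(1,s_2)\ge cs_2$. Let prosumer 1 have the inelastic load $m_1$. Let prosumer 2 choose a load $s_2m_2$ with $s_2\in[0,\epsilon]$ and utility $-cs_2$.

Its incremental cost is $-2cs_2+a_2s_2^2$, so its gain over idling is
$$cs_2-a_2s_2^2-\psi(1,s_2)\le-a_2s_2^2 .$$
The unique equilibrium is $s_2=0$. Choosing $s_2=\epsilon$ would raise welfare by $c\epsilon-a_2\epsilon^2$.

*Case 2: $\psi(1,0)>0$.* There are $x,x'\in[0,1]$ with
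$$\psi(x,0)>\psi(x',0)+a_1(x-x')^2 .$$
Otherwise, summing the reverse inequality along a grid of mesh $1/k$ would give $\psi(1,0)\le a_1/k$ for every $k$.

Let prosumer 1 choose a load $s_1m_1$ with $s_1\in[0,1]$ and utility $2a_1xs_1$. Up to constants, welfare is $-a_1(s_1-x)^2$, and the prosumer's payoff is $-a_1(s_1-x)^2-\psi(s_1,0)$. The payoff has a maximizer, and it is not $x$. This equilibrium has a positive loss that does not depend on $\epsilon$. ∎

#### 5) Proof of Theorem 5

*Loss of nodal pricing.* Here $\sum_i\sigma_i'(z;h_i)=2z^TDh$. Since $2z^TD(y-z)\le\|y\|_D^2/2$, inequality (4) gives the upper bound $S/2$.

For the lower bound, take $y\in B$ with $\|y\|_D^2=S$. Under independent random signs on its blocks, the mean network cost is $S$. We may therefore choose the signs so that $\|y\|_L^2\le S$.

Let each prosumer choose any constant load within its rating, with a linear utility of gradient $((L+D)y)_i$. Then $y/2$ is an equilibrium, and moving to $y$ raises welfare by $S/2-\|y\|_L^2/4\ge S/4$.

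*Efficiency of nodal pricing.* Applying (4) with the idle policy gives
$$W^\pi\ge\mathbb E^\gamma\big[2\|z\|_D^2+\|z\|_L^2\big]\ge(2+\mu)\,\mathbb E^\gamma\|z\|_D^2 .$$
For any other policy, the integrand in (4) is at most
$$2\|z\|_D\|h\|_D-\mu\|h\|_D^2\le\|z\|_D^2/\mu .$$
Hence $W^*-W^\pi\le W^\pi/(\mu(2+\mu))$, which gives $\rho(\tau^{\rm N})\ge1-(1+\mu)^{-2}$.

For equality, choose $m\ne0$ with $Lm=\mu Dm$. Take a static population with sufficiently large ratings and linear utilities of gradients $2(1+\mu)D_im_i$. The profile $m$ is an equilibrium with welfare $(2+\mu)a$. The optimum $(1+1/\mu)m$ has welfare $(1+\mu)^2a/\mu$.

*Other tariffs.* Keep this $m$, so that $\ell^2=\mu$, and suppose that $\rho=\rho(\tau)>0$. Use the population of Lemma 2 with $k=1/\rho$.

Equilibrium welfare is nonnegative, because every prosumer can idle and the DSO recovers its cost. Thus $W_d(d)\ge\rho W^*$ holds even when $W^*=0$. In particular, $W_d(d)\ge\rho\,W_d(\mathbf 1/\rho)$, which rearranges to
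$$\frac{\mu a}{\rho}\ge g(d)^T(\mathbf 1-d)+d^TMd .$$
By (3) and (6), the right side has mean at least $2K=a(1+3\mu)/6$. Therefore $\rho\le6\mu/(1+3\mu)$.

Finally, $6\mu/(1+3\mu)\le3\mu(2+\mu)/(1+\mu)^2=3\rho(\tau^{\rm N})$, because $2(1+\mu)^2\le(1+3\mu)(2+\mu)$. ∎
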